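# Learning observable operator models at the information bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable operator models (OOMs) generalize hidden Markov models (HMMs) and can be learnt by linear algebra. The efficiency sharpening (ES) method of Jaeger, Zhao, Kretzschmar, Oberstein, Popovici and Kolling rests on the theorem that reverse characterizers minimize a certain surrogate for the variance of the learnt model. This paper replaces the surrogate by the true risk and opens the comparison to all estimators. For every stationary ergodic process of finite dimension, we determine the exact local asymptotic minimax risk of learning its OOM from one training string. An ES-type algorithm attains this risk with one pass through the data and one iteration. Its asymptotic covariance is the Cramér–Rao bound. The process may be periodic, may have forbidden words, may lie on the boundary of the set of valid OOMs, and need not have an HMM. A case study shows that the gain over the reverse characterizer can be arbitrarily large.

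## 1 Introduction

An OOM describes a stationary symbol process by one matrix per symbol [10]. The matrices can be estimated by solving linear equations made from word counts. These equations contain a freely chosen matrix, the *characterizer*, on which the accuracy of the estimate depends.

The main theorem of Jaeger et al. [11, Proposition 15] singles out the *reverse characterizer*. Among equivalent characterizers of a given length, it minimizes the mean squared error with which one observed continuation approximates the current state. The step from this quantity to the variance of the learnt model is heuristic, and estimators of other forms are not considered.

We establish the optimality statement that the ES method was aiming at. It goes beyond [11] in three respects:

- The quantity minimized is the asymptotic risk of the learnt model itself, simultaneously for a wide class of loss functions.
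- The competitors are all estimators. They include the later spectral and optimally weighted moment methods, as well as maximum likelihood.
- The optimum is attained by an algorithm that does not know the true model. With probability tending to one its iteration converges, and one iteration is enough.

The only assumptions are stationarity, ergodicity and finite dimension. The results are asymptotic in the length of the training string. Like the original ES algorithm, ours may return a model that assigns negative values to some words.

Sections 2 and 3 supply the tools, and Section 4 reviews earlier work. Sections 5 to 7 present the bound, the algorithm and the main result, Proposition 6. Section 8 is a case study. The longer proofs are in the appendices.

## 2 OOMs and Their Coordinates

Let $O$ be an alphabet of size $\alpha\ge2$. An $m$-dimensional OOM of a stationary process $(X_t)$ consists of a row vector $\sigma$, matrices $\tau_a\in\mathbb R^{m\times m}$ and a column vector $w$ such that

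$$P(\bar y)=\sigma\tau_{\bar y}w,\qquad \tau_{y_1\dots y_n}=\tau_{y_n}\cdots\tau_{y_1}.$$

With $\mu=\sum_a\tau_a$ one requires $\sigma\mu=\sigma$, $\mu w=w$ and $\sigma w=1$. The *dimension* of the process is the least possible $m$. In an OOM of that dimension, the rows $\sigma\tau_{\bar b}$ span $\mathbb R^m$, and so do the columns $\tau_{\bar a}w$ [10; 11].

Fix an ergodic process of dimension $m$. To speak of estimation errors we must select one OOM from each equivalence class. We use a standard construction for weighted automata [2].

Start from the empty word $\bar b_1$. Keep adding words $\bar b_i=a\bar b_j$, with $j<i$, as long as the rows $\sigma\tau_{\bar b_i}$ remain independent. When no word can be added, their span is invariant under all $\tau_a$, so there are $m$ of them. In the same way choose $\bar a_1,\dots,\bar a_m$ such that the $\tau_{\bar a_j}w$ form a basis. All these words have length less than $m$. Change the basis so that $\sigma\tau_{\bar b_i}=e_i^\top$. In particular $\sigma=e_1^\top$.

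Let $\mathcal T$ be the affine space of tuples $\theta=(\tau_a)_{a\in O}$ with $\sigma\mu=\sigma$, and let

$$\Theta=\{\theta\in\mathcal T:\ e_j^\top\tau_a=e_i^\top\text{ whenever }\bar b_i=a\bar b_j\}.$$

The constraints determine $m$ of the $\alpha m$ rows. We therefore identify $\Theta$ with $\mathbb R^d$, where $d=(\alpha-1)m^2$. Our process is a point $\theta_0\in\Theta$, with starting state $w_0$.

By ergodicity and the spanning properties, the Cesàro means of $\mu^j$ at $\theta_0$ converge to $w_0\sigma$. Hence $I-\mu+w_0\sigma$ is invertible: a vector $x$ in its kernel satisfies $\sigma x=0$ and $\mu x=x$, so $x=w_0\sigma x=0$. It follows that on a small closed ball $U\subset\mathcal T$ around $\theta_0$ the maps

$$w(\theta)=(I-\mu+w_0\sigma)^{-1}w_0,\qquad Z(\theta)=(I-\mu+w(\theta)\sigma)^{-1}$$

are smooth. They satisfy $\sigma w=1$, $\mu w=w$ and $Z(I-\mu)=I-w\sigma$.

Put $P_\theta(\bar y)=\sigma\tau_{\bar y}w(\theta)$. We call $\theta$ *valid* if all these numbers are non-negative. In that case they define a stationary process.

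Let $L$ have rows $\sigma\tau_{\bar b_i}$ and let $V$ have columns $\tau_{\bar a_j}w$. Shrink $U$ so that both are invertible on it. Then

$$L\tau_{\bar y}V=\big(P_\theta(\bar a_j\bar y\bar b_i)\big)_{i,j}.\tag{1}$$

The smooth map $\chi(\theta)=(L\tau_aL^{-1})_{a\in O}$ sends $U$ into $\Theta$, preserves all word probabilities, and is the identity on $U\cap\Theta$.

Throughout, $K$ denotes a constant whose value may change from line to line. It may depend on $U$, but never on a word length or a sample size.

**Proposition 1** *For all valid $\theta\in U$ and all words $\bar y$, we have $\|\tau_{\bar y}\|\le KP_\theta(\bar y)$. In particular $\|\mu^n\|\le\sum_{\bar y\in O^n}\|\tau_{\bar y}\|\le K$.*

Indeed, by stationarity every entry on the right of (1) lies between $0$ and $P_\theta(\bar y)$.

Let $p_k(\theta)\in\mathbb R^\kappa$, with $\kappa=\alpha^k$, be the vector of all $P_\theta(\bar y)$ for $\bar y\in O^k$. Let $D_k(\theta)$ be its $\kappa\times d$ Jacobian along $\Theta$. Suppose that $k\ge2m-1$. Any vector $q\in\mathbb R^\kappa$ assigns values to shorter words by summation over right extensions. The basic learning algorithm of [10] forms the matrices

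$$\big(q(\bar a_ja\bar b_i)\big)_{i,j}\ \big(q(\bar a_j\bar b_i)\big)_{i,j}^{-1}\qquad(a\in O).$$

Let $\Psi(q)$ be the orthogonal projection of this tuple on $\Theta$. By (1),

$$\Psi(p_k(\theta))=\theta\qquad(\theta\in U\cap\Theta).\tag{2}$$

Differentiation shows that $D_k(\theta)$ has a left inverse of norm at most $K\sqrt\kappa$.

## 3 Word Counts and Their Variance

Word counts come from overlapping windows, so their variance involves correlations. For $f:O^k\to\mathbb R$ put $f^\circ=f-E_\theta f$ and

$$f_t=f^\circ(X_{t-k+1}\dots X_t),\qquad S_n=\sum_{t=k}^{k+n-1}f_t,\qquad\gamma(j)=E_\theta f_tf_{t+|j|}.$$

Define

$$\rho=\sum_{\bar y\in O^k}f^\circ(\bar y)\sigma\tau_{\bar y},\qquad x=\sum_{\bar y\in O^k}f^\circ(\bar y)\tau_{\bar y}w.$$

Then $\sigma x=0$, and $\gamma(j)=\rho\mu^{j-k}x$ for $j\ge k$. The *long-run variance* of $f$ is

$$\Gamma_\theta(f)=\sum_{|j|<k}\gamma(j)+2\rho Zx.\tag{3}$$

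This finite formula makes sense for every $\theta\in U$, valid or not, if expectations are read as sums weighted by $P_\theta$. We write $\Gamma_k(\theta)$ for the symmetric $\kappa\times\kappa$ matrix of this quadratic form. For a matrix $C$ with $\kappa$ columns we write $\Gamma_\theta(C)=C\Gamma_k(\theta)C^\top$.

**Proposition 2** *Let $\theta\in U$ be valid, $n\ge k$ and $B=k\max|f|$. Then*

$$|\operatorname{Var}_\theta S_n-n\Gamma_\theta(f)|\le KB^2.\tag{4}$$

*For real $z$ with $|z|B\le1/K$,*

$$\Big|\log E_\theta e^{zS_n}-\tfrac12nz^2\Gamma_\theta(f)\Big|\le K\big(|z|B+n|z|^3B^3\big).\tag{5}$$

The proof is in Appendix A. By (4), at a valid $\theta$ the long-run variance is non-negative, and it does not change when $f$ is regarded as a function of a longer window.

The next inequality compares the long-run variance with the variance of a single window. It is essential that the leading coefficient is exactly one.

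**Proposition 3** *For all valid $\theta\in U$, all $k$ and all $f:O^k\to\mathbb R$,*

$$\Gamma_\theta(f)\le(k+K\sqrt k)\operatorname{Var}_\theta f.$$

The proof is in Appendix B.

## 4 History and Related Work

The basic learning algorithm is due to Jaeger [10], and the ES principle to Jaeger et al. [11]. Zhao, Jaeger and Thon [21] later chose characterizers by minimizing an upper bound on the model error. Hsu, Kakade and Zhang [9] proved finite-sample bounds for a spectral choice. Thon and Jaeger [17] placed these methods in a common framework.

The closest work on the moment side is that of Tran, Kim and Doshi-Velez [18]. They apply Hansen's optimal weighting [7] to the spectral equations and obtain efficiency relative to a fixed set of moments of triples. Hayashi [8] also studies moment estimators for HMMs, with covariance given by the inverse of a projective Fisher information. The idea of approaching an information bound by adding more and more moments is classical; see Chamberlain [5]. For linear Gaussian systems, Bauer [1] proved that a subspace method is efficient.

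On the likelihood side, Bickel and Ritov [3] proved local asymptotic normality for HMMs. Bickel, Ritov and Rydén [4] proved asymptotic normality of the maximum likelihood estimator. Rydén [16] studied likelihoods built from blocks, to which variant B of our algorithm is related. Mattila et al. [12] showed that a moment estimate followed by one Newton step is efficient when the transition matrix is positive and the emission matrix is positive, of full rank and known. These results use a hidden Markov representation and regularity of the model at the true parameter. Riechers [15] computes Fisher information rates from unifilar presentations.

To our knowledge, an attained efficiency bound at every ergodic OOM has not been established before. Two obstacles stand in the way of the likelihood approach. Conditional probabilities may vanish or be arbitrarily small. Moreover, the directions in which estimation is hardest may lead out of the set of valid OOMs. Proposition 3 and Proposition 7 are our means of overcoming these obstacles.

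Several tools are borrowed. Proposition 4 is the Gauss–Markov argument, as in [7]. One-step improvement of an initial estimate goes back to Le Cam; see [19, Section 5.7]. Proposition 2 adapts the methods of Gordin [6] and Nagaev [13]. The resets of Section 7 are in the spirit of Nummelin's splitting [14]. Stationary laws assembled from blocks are used for efficiency bounds in moment restriction models in [22]. Our construction must in addition preserve the dimension $m$ and accommodate invalid directions.

## 5 From Reverse Characterizers to Model Characterizers

For a matrix $D$ of full column rank and a positive definite matrix $G$, put

$$C[D,G]=(D^\top G^{-1}D)^{-1}D^\top G^{-1}.\tag{6}$$

By the Gauss–Markov theorem, this matrix minimizes $CGC^\top$ in the positive semidefinite order $\preceq$, subject to $CD=I$.

The theorem of [11] is an instance of (6). There, $D$ has rows $\sigma\tau_{\bar y}$, so it is the Jacobian of $p_k$ with respect to the *state*. The weight is $G=\operatorname{diag}(p_k)$. If all words have positive probability, Equations (59) and (63) of [11] say that the surrogate equals $\operatorname{tr}CGC^\top$ up to an additive constant, and that the reverse characterizer is $C[D,G]$.

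We differentiate with respect to the whole model instead.

**Definition 1** *A* model characterizer *of length $k$ at $\theta$ is a $d\times\kappa$ matrix $C$ with $CD_k(\theta)=I$.*

Consider any estimator that is a differentiable function of the frequencies of words of length $k$, and that returns $\theta$ on input $p_k(\theta)$ for $\theta$ near $\theta_0$. Its derivative is a model characterizer $C$. By Proposition 2 and the delta method, its asymptotic covariance is $\Gamma_{\theta_0}(C)$.

**Proposition 4** *For each $k\ge2m-1$ there is a model characterizer $C_k$ at $\theta_0$ whose covariance $\Sigma_k=\Gamma_{\theta_0}(C_k)$ is least in the order $\preceq$. The matrices $\Sigma_k$ decrease to a limit $\Sigma$. If $f$ is a function of any finite window and $u=\nabla_\theta E_\theta f$ at $\theta_0$, then*

$$u^\top\Sigma u\le\Gamma_{\theta_0}(f).\tag{7}$$

*Proof.* Take any model characterizer. Subtract from each row a projection of that row on $\ker D_k^\top$, orthogonal with respect to the semidefinite form $\Gamma_{\theta_0}$. Call the result $C_k$. If $D_k^\top f=u$, then $f-C_k^\top u$ lies in that kernel, and so

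$$\Gamma_{\theta_0}(f)=u^\top\Sigma_ku+\Gamma_{\theta_0}(f-C_k^\top u)\ge u^\top\Sigma_ku.$$

Taking $f=C^\top u$ proves minimality. Lengthening windows gives $\Sigma_{k+1}\preceq\Sigma_k$, and then (7). ∎

The limit $\Sigma$ is defined through word counts, but it accounts for all the information in the training string. For a direction $\Delta\in\mathbb R^d$ in $\Theta$, the Fisher information of $n$ symbols is

$$I_n(\theta;\Delta)=\sum_{\bar y\in O^n}\frac{(\partial_\Delta P_\theta(\bar y))^2}{P_\theta(\bar y)},$$

where $0/0=0$ and $c/0=\infty$ for $c>0$. A dagger denotes the pseudoinverse.

**Proposition 5** *Put $J(\Delta)=\Delta^\top\Sigma^\dagger\Delta$ if $\Delta$ is in the range of $\Sigma$, and $J(\Delta)=\infty$ otherwise. Then*

$$I_n(\theta_0;\Delta)\le(n+K\sqrt n)J(\Delta)\quad\text{for all }n\ge1,\qquad\lim_{n\to\infty}\frac{I_n(\theta_0;\Delta)}n=J(\Delta).$$

The proof is in Appendix C. Thus the Fisher information rate always exists, and $\Sigma$ is its inverse, the Cramér–Rao bound. The matrix $\Sigma$ is singular exactly when the rate is infinite in some direction.

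## 6 An Efficient ES Algorithm

The optimal model characterizer depends on the unknown model. Following the ES principle of [11], we compute it from the previous estimate.

1. **Task.** A training string $X_1\dots X_N$ is given. For the moment, $m$ and the words $\bar a_j,\bar b_i$ are known.

2. **Counting.** Choose a length $k=k_N$ with $k_N\to\infty$ and $k_N=o(\log N)$. Collect the vector $\hat p$ of relative frequencies of the words in the $N-k+1$ windows of length $k$.

3. **Initial model.** Put $\theta^{(0)}=\Psi(\hat p)$.

4. **Iteration.** Use one of the weight matrices
$$G(\theta)=\Gamma_k(\theta)+\kappa^{-2}I\quad\text{(variant A)},\qquad G(\theta)=k\operatorname{diag}(p_k(\theta))+\kappa^{-2}I\quad\text{(variant B)}.$$
With $C(\theta)=C[D_k(\theta),G(\theta)]$, put
$$\theta^{(j+1)}=\theta^{(j)}+C(\theta^{(j)})\big(\hat p-p_k(\theta^{(j)})\big).\tag{8}$$

5. **Termination.** Return $\hat\theta_N=\theta^{(j)}$ for any $j\ge1$, which may depend on $N$. If a required quantity is undefined, or the result has norm greater than $N$, return the origin of $\mathbb R^d$.

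The vector $w(\theta)$ is computed as the normalized fixed vector of $\mu$, so no knowledge of $\theta_0$ is used. Counting costs $O(N)$ operations, and each iteration costs $N^{o(1)}$ arithmetic operations. Variant A uses the true covariance of the counts. Variant B keeps the diagonal weights of the reverse characterizer.

A *loss function* is a continuous function $\varphi:\mathbb R^d\to[0,\infty)$ of polynomial growth whose sublevel sets are convex and symmetric about the origin. An estimator can be tailored to a single process, so we measure risk over a neighbourhood. Fix radii with $r_N\to0$ and $r_N\sqrt N\to\infty$, and put

$$\mathcal R_N(T)=\sup\Big\{E_\theta\,\varphi\big(\sqrt N(T-\theta)\big):\ \theta\in\Theta\text{ valid},\ |\theta-\theta_0|\le r_N\Big\}.$$

We can now state the main result.

**Proposition 6** *Let $\theta_0$ be any stationary ergodic process of dimension $m$. Let $\zeta\sim\mathcal N(0,\Sigma)$, and let $\varphi$ be a loss function. The following statements hold for both variants.*

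1. *With $P_{\theta_0}$-probability tending to one, the sequence (8) converges, and all its members with $j\ge1$ lie within $N^{-1+o(1)}$ of each other.*
2. *Under $P_{\theta_0}$, the vector $\sqrt N(\hat\theta_N-\theta_0)$ converges in distribution to $\zeta$.*
3. *$\lim_N\mathcal R_N(\hat\theta_N)=E\varphi(\zeta)$.*
4. *Every sequence of estimators $T_N=T_N(X_1,\dots,X_N)$ satisfies $\liminf_N\mathcal R_N(T_N)\ge E\varphi(\zeta)$.*

Appendix D proves statements 1 and 2 and the upper bound in 3. Appendix F proves statement 4, which also completes 3.

The dimension and the words can be learnt without loss. Let $\hat m$ be the number of singular values above $N^{-1/4}$ of the matrix $(\hat p(\bar a\bar b))$, where $\bar a$ and $\bar b$ run over all words of length at most $k/2$. Among the word systems of size $\hat m$ that have the form described in Section 2, choose one that maximizes $|\det(\hat p(\bar a_j\bar b_i))|$. Statements 2 and 3 remain true when the output is converted to the reference coordinates. This is shown at the end of Appendix D.

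## 7 The Lower Bound: Adding Resets to an OOM

A standard proof of statement 4 would compare $\theta_0$ with $\theta_0+\Delta/\sqrt N$. That tuple need not be valid. We therefore first move a little into the set of valid OOMs.

Let $\omega\in\mathcal T$ be the tuple with $\omega_a=w_0\sigma/\alpha$. In the model $(1-\eta)\theta_0+\eta\omega$, each step is with probability $\eta$ a *reset*, which emits a uniformly random symbol and returns to the state $w_0$. Rare resets make all much smaller perturbations valid, and in the limit they add no information.

**Proposition 7** *Let $\eta_N>0$ tend to zero, and let*

$$\vartheta_N=(1-\eta_N)\theta_0+\eta_N\omega+H_N\in\mathcal T,\qquad|H_N|=o(\eta_N).$$

*For all large $N$, the tuple $\vartheta_N$ is valid and gives every word positive probability. For every $\Delta$ in the range of $\Sigma$,*

$$\limsup_{N\to\infty}\ I_N(\vartheta_N;\Delta)/N\le J(\Delta).$$

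The proof is in Appendix E. Word counts already attain this amount of information. This forces the score to be close to a linear function of the counts, and local asymptotic normality around the moving centre follows.

There is a consequence for HMMs. Suppose that our process of dimension $m$ is generated by a transition-emitting HMM with $m$ states. In the basis of that HMM the operators are non-negative. The stationary vector is strictly positive, since otherwise the vectors $\tau_{\bar y}w_0$ could not span $\mathbb R^m$. In this basis, all entries of $\vartheta_N$ are positive for large $N$. The proof of statement 4 uses only such models. Hence the bound also holds for a learner who is told that the source is an HMM of this kind.

## 8 A Case Study: An Almost Forbidden Word

Take $O=\{-1,0,1\}$ and $0<\beta<1$, and consider the stationary Markov chain with

$$P(y\mid x)=(1+\beta xy)/3.$$

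It has uniform marginals and dimension 2. We learn a two-dimensional OOM and read off the probability of the word $(1,-1)$.

Fix any characterizer length. Use the learning equation (40) of [11], with the square-root column weights recommended there. We compare three asymptotic standard deviations of $\sqrt N$ times the error:

- $s_{\rm rev}$, obtained with the exact reverse characterizer;
- $s_{\rm ev}$, obtained with the two characteristic events "the first symbol is $-1$" and "the first symbol is not $-1$";
- $s_*$, obtained with the algorithm of Section 6.

**Proposition 8** *For every characterizer length,*

$$s_*\le s_{\rm ev}\le\frac{\sqrt{1-\beta}}3,\qquad s_{\rm rev}\ge\frac1{18}-\frac{\sqrt{1-\beta}}3.$$

The proof is in Appendix G. As $\beta\to1$, the ratio $s_{\rm rev}/s_*$ is unbounded. The reverse characterizer even loses by an unbounded factor to another ordinary characterizer. So minimizing the surrogate of [11] does not in general minimize the variance of the model.

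## 9 Discussion

The ES principle reaches the information bound once the characterizer refers to the whole model and the window is allowed to grow. Variant B shows that the single-window criterion of [11] can then be retained, because by Proposition 3 it controls the true variance up to a factor tending to one.

Some questions remain open. We give no rate for $\Sigma_k\to\Sigma$, and hence no sample size at which the limit becomes accurate. If $\theta_0$ is an interior point of the valid set, the output is valid with probability tending to one, but we make no such claim on the boundary. Finally, the bound concerns the full class of $m$-dimensional processes. A smaller class, such as state-emitting HMMs, may have a smaller bound.

## Appendix A: Proof of Proposition 2

We have $\operatorname{Var}S_n=\sum_{|j|<n}(n-|j|)\gamma(j)$. The terms with $|j|<k$ give $n\sum_{|j|<k}\gamma(j)+O(B^2)$. On $\ker\sigma$ the matrix $Z$ inverts $I-\mu$, so

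$$\sum_{j=k}^{n-1}(n-j)\mu^{j-k}x=(n-k)Zx-\mu(I-\mu^{n-k})Z^2x.$$

Proposition 1 gives $|\rho|,|x|\le K\max|f|$ and bounds the powers of $\mu$. This proves (4).

For (5), let $\mathcal F_t$ be generated by $X_1,\dots,X_t$, and put

$$w_t=\tau_{X_1\dots X_t}w/P(X_1\dots X_t).$$

Then $|w_t|\le K$ and $\sigma w_t=1$. For $\bar y\in O^j$,

$$E\big[\mathbf 1\{X_{t+1}\dots X_{t+j}=\bar y\}\,w_{t+j}\mid\mathcal F_t\big]=\tau_{\bar y}w_t.\tag{9}$$

If $\bar y$ has conditional probability zero, both sides vanish by Proposition 1.

Call a sequence $(g_t)_{t\ge k}$ *linear of size $M$* if $g_t=u(X_{t-k+1}\dots X_t)w_t$ for row vectors $u(\bar y)$ of norm at most $M$. With $\rho_g=\sum_{\bar y}u(\bar y)\tau_{\bar y}$, we have $E[g_{t+k}\mid\mathcal F_t]=\rho_gw_t$ and $Eg_t=\rho_gw$. If this mean is zero, define

$$\tilde g_t=\sum_{j=1}^{k-1}E[g_{t+j}\mid\mathcal F_t]+\rho_gZw_t.$$

By (9) and Proposition 1, $\tilde g$ is linear of size $KkM$. Since $\rho_gZ(I-\mu)=\rho_g$,

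$$E[g_{t+1}+\tilde g_{t+1}\mid\mathcal F_t]=\tilde g_t.\tag{10}$$

Apply this first to $f_t=f_t\,\sigma w_t$. The sequence $\tilde f$ has size $KB$. Since $Ef_tw_t=x$, Equation (3) reads $\Gamma=E(f_t^2+2f_t\tilde f_t)$. Therefore

$$q_t=\tfrac12f_t^2+f_t\tilde f_t-\tfrac12\Gamma$$

is linear, has mean zero, and has size $KB\max|f|$. So $\tilde q$ has size $KB^2$.

Put $h_t=1+z\tilde f_t+z^2\tilde q_t$. For $|z|B\le1/K$ we have $h_t=\exp O(|z|B)$. A Taylor expansion and two applications of (10) give

$$\begin{aligned}
E[e^{zf_{t+1}}h_{t+1}\mid\mathcal F_t]&=1+z\tilde f_t+z^2\big(\tilde q_t+\tfrac12\Gamma\big)+O(|z|^3B^3)\\
&=h_t\exp\big(\tfrac12z^2\Gamma+O(|z|^3B^3)\big),
\end{aligned}$$

with deterministic error bounds. Iterate this $n-1$ times. The factors at the two ends, and the missing factor $e^{z^2\Gamma/2}$, are $\exp O(|z|B)$. This proves (5). ∎

## Appendix B: Proof of Proposition 3

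We sample the windows at random, non-overlapping positions. The randomness of the gaps takes care of periodicity.

Take a stationary renewal process on the integers, independent of $(X_t)$, with gaps uniform on $\{k,\dots,k+g-1\}$. Its mean gap is $\Lambda\le k+g$. Let $\nu_t$ be the indicator of a renewal at $t$, so that $E\nu_t=1/\Lambda$. For $0<\lambda<1$ put

$$Y=\sum_{t\ge0}\lambda^t\nu_tf_{k+t}.$$

Then $E[Y\mid X]=\Lambda^{-1}\sum_{t\ge0}\lambda^tf_{k+t}$. Expand both sides of Jensen's inequality $E(E[Y\mid X])^2\le EY^2$ and multiply by $\Lambda^2(1-\lambda^2)$. This gives

$$\gamma(0)+2\sum_{j\ge1}\lambda^j\gamma(j)\le\Lambda\Big(\gamma(0)+2\sum_{n\ge1}E\,\lambda^{T_n}\gamma(T_n)\Big),\tag{11}$$

where $T_n$ is a sum of $n$ independent gaps. With $M_\lambda=g^{-1}\sum_{i=0}^{g-1}(\lambda\mu)^i$ we have

$$E\,\lambda^{T_n}\gamma(T_n)=\lambda^{nk}\rho\,\mu^{(n-1)k}M_\lambda^nx.$$

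On the invariant subspace $\ker\sigma$, which contains $x$, we have $M_1=g^{-1}(I-\mu^g)Z$. So for $\lambda$ close to one, $M_\lambda$ has norm at most $K_1/g$ on this subspace, for a constant $K_1$. Proposition 1 gives

$$|\rho|,|x|\le KE|f^\circ|\le K\sqrt{\gamma(0)}.$$

If $g\ge2K_1$, the last sum in (11) is therefore at most $K\gamma(0)/g$.

As $\lambda\uparrow1$, the left side of (11) tends to $\Gamma(f)$, because $(I-\lambda\mu)^{-1}x\to Zx$. Thus

$$\Gamma(f)\le(k+g)(1+K/g)\gamma(0).$$

Choose $g=\lceil2K_1\sqrt k\,\rceil$. ∎

## Appendix C: Proof of Proposition 5

All quantities are taken at $\theta_0$. Let $\Delta=\Sigma v$, so that $J(\Delta)=v^\top\Sigma v$. Take $f:O^n\to\mathbb R$ and put $u=\nabla Ef$. The Cauchy–Schwarz inequality, (7) and Proposition 3 give

$$\Big(\sum_{\bar y}f(\bar y)\partial_\Delta P(\bar y)\Big)^2=(u^\top\Sigma v)^2\le J(\Delta)\,\Gamma(f)\le J(\Delta)(n+K\sqrt n)\,Ef^2.$$

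Taking for $f$ the indicator of a word of probability zero shows that $\partial_\Delta P$ vanishes on such words. Taking $f=\partial_\Delta P/P$ on the remaining words gives the upper bound. For $\Delta$ outside the range of $\Sigma$, the upper bound is trivial.

Conversely, let $\Delta$ and $u$ be arbitrary. Sum the function $C_l^\top u$ over the $n-l+1$ windows of length $l$. The mean of this sum has derivative $(n-l+1)u^\top\Delta$ in direction $\Delta$. The Cauchy–Schwarz inequality and (4) give, whenever $I_n(\theta_0;\Delta)$ is finite,

$$(n-l+1)^2(u^\top\Delta)^2\le I_n(\theta_0;\Delta)\big(n\,u^\top\Sigma_lu+O_{l,u}(1)\big).$$

Let $n\to\infty$ and then $l\to\infty$. We obtain

$$\liminf_n I_n(\theta_0;\Delta)/n\ge(u^\top\Delta)^2/u^\top\Sigma u.$$

If $\Delta=\Sigma v$, take $u=v$. Otherwise take $u\in\ker\Sigma$ with $u^\top\Delta\ne0$. ∎

## Appendix D: Proof of Proposition 6, Upper Bounds

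Let $\theta_N\to\theta_0$ be any sequence of valid points of $\Theta$, and let the data have law $P_{\theta_N}$. Since $k=o(\log N)$, we have $K^k=N^{o(1)}$ for every constant $K$.

**The counts.** Apply (5) to the indicator of each word, with $n=N-k+1$ and $z=\pm(\log N)/(k\sqrt n)$. Markov's inequality and a union bound show that the event

$$\mathcal E_N=\big\{|\hat p-p_k(\theta_N)|\le Kk\sqrt\kappa\,N^{-1/2}\log N\big\}$$

fails with probability at most $2\kappa e^{-(\log N)^2}$ for large $N$. On $\mathcal E_N$, Equation (2) gives $|\theta^{(0)}-\theta_N|\le N^{-1/2+o(1)}$.

**The iteration.** Let $\mathcal B_N\subset\Theta$ be the closed ball of radius $N^{-1/3}$ around $\theta_N$. The entries of $p_k$ and $\Gamma_k$ are sums of at most $K^k$ products of $O(k)$ factors, each smooth on $U$. These arrays and their first two derivatives are therefore bounded by $K^k$.

In both variants $G(\theta_N)\succeq\kappa^{-2}I$. It follows that for large $N$,

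$$\tfrac12\kappa^{-2}I\preceq G(\theta)\preceq K^kI\qquad(\theta\in\mathcal B_N).$$

With the left inverse of $D_k$ from Section 2, this gives $D_k^\top G^{-1}D_k\succeq K^{-k}I$. Hence $C(\theta)$ and its derivative are bounded by $N^{o(1)}$ on $\mathcal B_N$.

Let $F(\theta)=\theta+C(\theta)(\hat p-p_k(\theta))$. Because $CD_k=I$,

$$\partial_\Delta F(\theta)=(\partial_\Delta C(\theta))(\hat p-p_k(\theta)).$$

On $\mathcal E_N$ we thus have, for $\theta\in\mathcal B_N$,

$$\|F'(\theta)\|\le N^{o(1)}\big(N^{-1/2}+|\theta-\theta_N|\big),\qquad|F(\theta_N)-\theta_N|\le N^{-1/2+o(1)}.$$

For large $N$, the map $F$ sends $\mathcal B_N$ into itself and has Lipschitz constant at most $1/2$. The iterates converge and remain within $N^{-1/2+o(1)}$ of $\theta_N$. Now apply the derivative bound to $F(\theta^{(j-1)})-F(\theta_N)$. With $\bar C_N=C(\theta_N)$ we get, uniformly in $j\ge1$,

$$\theta^{(j)}-\theta_N=\bar C_N\big(\hat p-p_k(\theta_N)\big)+O(N^{-1+o(1)})\quad\text{on }\mathcal E_N.\tag{12}$$

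This proves statement 1.

**The covariance.** Fix $l\ge2m-1$. The matrix $(C_lD_l(\theta_N))^{-1}C_l$ is a model characterizer at $\theta_N$ and tends to $C_l$. Regard it as a vector-valued function on $O^l$. From it we make a model characterizer $C'_N$ of length $k$:

- In variant A, apply the function to the first $l$ symbols.
- In variant B, subtract its mean under $\theta_N$ and average over the $k-l+1$ subwindows.

The entries of $C'_N$ are bounded, so $\kappa^{-2}C'_NC_N'^\top\to0$. In variant A, continuity of $\Gamma_l$ gives $C'_NG(\theta_N)C_N'^\top\to\Sigma_l$. In variant B the same limit follows from continuity and (4).

In both variants,

$$\Gamma_{\theta_N}(\bar C_N)\preceq\Big(1+\frac K{\sqrt k}\Big)\bar C_NG(\theta_N)\bar C_N^\top\preceq\Big(1+\frac K{\sqrt k}\Big)C'_NG(\theta_N)C_N'^\top.$$

The first inequality is trivial in variant A and follows from Proposition 3 in variant B. The second is the minimum property of (6). Since $l$ is arbitrary, the sequence $\Gamma_{\theta_N}(\bar C_N)$ is bounded, and each of its limit points $\Sigma'$ satisfies $\Sigma'\preceq\Sigma$.

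If $\theta_N=\theta_0$ for all $N$, we also have $\Gamma_{\theta_0}(\bar C_N)\succeq\Sigma_k\succeq\Sigma$. In that case the sequence converges to $\Sigma$.

**The limit law.** Pass to a subsequence along which $\Gamma_{\theta_N}(\bar C_N)\to\Sigma'$. For fixed $u\in\mathbb R^d$, apply (5) with $f=\bar C_N^\top u$ and $z=\sqrt N/n$. Here $B\le N^{o(1)}$, so the error term tends to zero. Hence the moment generating function of $\sqrt N\,\bar C_N(\hat p-p_k(\theta_N))$ converges everywhere to that of $\zeta'\sim\mathcal N(0,\Sigma')$. Together with (12), this proves statement 2.

Convergence of the moment generating functions also gives uniform integrability of the loss on $\mathcal E_N$. Outside $\mathcal E_N$ the loss is at most a power of $N$, by step 5 of the algorithm, so this event contributes $o(1)$. Therefore

$$E_{\theta_N}\varphi\big(\sqrt N(\hat\theta_N-\theta_N)\big)\to E\varphi(\zeta').$$

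Anderson's lemma [19, Lemma 8.5] states that adding an independent vector to a centred Gaussian vector cannot decrease its expected loss. Since $\Sigma'\preceq\Sigma$, it gives $E\varphi(\zeta')\le E\varphi(\zeta)$. Choosing $\theta_N$ to attain the supremum in $\mathcal R_N(\hat\theta_N)$ up to $1/N$ proves the upper bound in statement 3.

**Unknown dimension and words.** The matrix $(P_{\theta_N}(\bar a\bar b))$ has rank $m$ and contains $V(\theta_N)$ as a submatrix. Its $m$-th singular value is therefore bounded below. On $\mathcal E_N$ its estimate has error at most $N^{-1/2+o(1)}$, so $\hat m=m$ for large $N$. The selected word system is then one of the finitely many whose determinant is nonzero at $\theta_0$. The expansion (12) holds on $\mathcal E_N$ for all of these simultaneously.

A smooth change of coordinates $\psi$ between two such systems leaves $G(\theta_N)$ unchanged. It replaces $D_k$ by $D_k(\psi')^{-1}$, and hence $\bar C_N$ by $\psi'\bar C_N$. After conversion to the reference coordinates, with the fallback rule of step 5, the output again satisfies (12). The rest of the proof is unchanged. ∎

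## Appendix E: Proof of Proposition 7

Here $\tau$, $\mu$, $w$ and $P$ refer to $\theta_0$, a dot denotes $\partial_\Delta$, and $J=J(\Delta)$. The constants $K$ may depend on $\Delta$. We write $\eta=\eta_N$.

**A derivative bound.** Differentiating (1) and using Proposition 1 gives

$$\|\dot\tau_{\bar y}\|\le K\Big(P(\bar y)+\sum_{i,j}|\dot P(\bar a_j\bar y\bar b_i)|\Big).$$

Now use $P(\bar a_j\bar y\bar b_i)\le P(\bar y)$ and Proposition 5. We find that $\dot\tau_{\bar y}=0$ whenever $P(\bar y)=0$, and that

$$\sum_{\bar y\in O^n}\|\dot\tau_{\bar y}\|^2/P(\bar y)\le K(n+1).\tag{13}$$

**A mixture representation.** The operators of $\vartheta_N$ are $(1-\eta)\tau_a+\eta R_a$, where

$$R_a=\omega_a+H_{N,a}/\eta\to w\sigma/\alpha,\qquad\sigma\sum_aR_a=\sigma.$$

Its starting state $w'$ tends to $w$.

Fix a small $\delta>0$. Let $v_1,\dots,v_m$ be the vertices of a simplex in the hyperplane $\sigma v=1$, with barycentre $w$ and $|v_i-w|\le\delta$. They form a basis of $\mathbb R^m$. The dual row vectors $\pi_i$ satisfy $\sum_i\pi_i=\sigma$ and $\pi_iw=1/m$. Put $\rho_{ai}=\pi_iR_a$. Then

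$$R_a=\sum_iv_i\rho_{ai},\qquad\sum_{a,i}\rho_{ai}=\sigma.$$

For large $N$ we have $|\alpha m\rho_{ai}-\sigma|\le\delta$ and $\pi_iw'\ge1/(2m)$. Proposition 1 and the identity $\sigma\dot\tau_{\bar y}w=\dot P(\bar y)-\sigma\tau_{\bar y}\dot w$ now give, for all words,

$$\begin{aligned}
\alpha m\,\rho_{ai'}\tau_{\bar y}v_i&=(1+O(\delta))P(\bar y),\\
\alpha m\,\rho_{ai'}\dot\tau_{\bar y}v_i&=\dot P(\bar y)+O\big(P(\bar y)+\delta\|\dot\tau_{\bar y}\|\big).
\end{aligned}\tag{14}$$

The implied constants do not depend on $\delta$. The same estimates hold with $\sigma$ in place of $\alpha m\rho_{ai'}$.

Expand the $\vartheta_N$-probability of a string of any length $n$ according to the set $T$ of positions at which an operator $R_a$ is used. A set with $s$ elements has weight $\eta^s(1-\eta)^{n-s}$ and cuts the string into $\bar y_0a_1\bar y_1\cdots a_s\bar y_s$. This weight is multiplied by the sum over $i_0,\dots,i_s$ of

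$$(\pi_{i_0}w')\ \prod_{j=1}^s\big(\rho_{a_ji_j}\tau_{\bar y_{j-1}}v_{i_{j-1}}\big)\ \big(\sigma\tau_{\bar y_s}v_{i_s}\big).\tag{15}$$

By (14), all factors are non-negative. They are positive when $T$ contains every position. This proves the first assertion.

Given $T$, the factors in (15) are successive conditional probabilities for drawing

$$i_0,\quad(\bar y_0,a_1,i_1),\quad\dots,\quad(\bar y_{s-1},a_s,i_s),\quad\bar y_s.$$

They sum to one because $\sigma w'=1$ and $\sigma\mu^lv_i=1$ for all $l$.

**The information.** Take strings of length $N$, and move $\vartheta_N$ in direction $(1-\eta)\Delta$. In (15) this replaces $\tau_a$ by $\tau_a+t\Delta_a$ and changes $w'$ smoothly. The vectors $v_i$, $\pi_i$ and $\rho_{ai}$ and the law of $T$ stay fixed.

Each factor still sums to one over its outcomes. A factor that vanishes at $t=0$ has zero derivative there, by (14) and the statement preceding (13). Given $T$, the logarithmic derivatives of the factors are therefore martingale differences. The score of the observed string is the conditional expectation of their sum, given the string. By Jensen's inequality, $(1-\eta)^2I_N(\vartheta_N;\Delta)$ is at most the expected sum of their conditional second moments.

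The initial factor contributes at most a constant $K_\delta$. By (14), Minkowski's inequality, (13) and Proposition 5, a factor whose word has length $l\ge0$ contributes at most

$$(1+K\delta)\Big(\sqrt{I_l(\theta_0;\Delta)}+K+K\delta\sqrt{l+1}\Big)^2\le(J+K\delta)\,l+K/\delta.$$

The lengths add up to at most $N$, and the expected number of these factors is $\eta N+1$. Thus

$$(1-\eta)^2I_N(\vartheta_N;\Delta)\le(J+K\delta)N+K(\eta N+1)/\delta+K_\delta.$$

Divide by $N$, let $N\to\infty$, and then let $\delta\to0$. ∎

## Appendix F: Proof of Proposition 6, Lower Bound

We use the Hájek–Le Cam theorem in the following form [20, Theorem 3.11.5]. Let $Q_{N,h}$, for $h\in\mathbb R^b$, be probability laws. Suppose that under $Q_{N,0}$, for every $h$,

$$\log\frac{dQ_{N,h}}{dQ_{N,0}}=h^\top Y_N-\tfrac12|h|^2+o_P(1),\qquad Y_N\Rightarrow\mathcal N(0,I).\tag{16}$$

Suppose also that parameters $\psi_N(h)$ satisfy $\sqrt N(\psi_N(h)-\psi_N(0))\to Ah$ for a matrix $A$. Then every sequence of estimators satisfies

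$$\sup_{\mathcal H\text{ finite}}\ \liminf_N\ \max_{h\in\mathcal H}E_{N,h}\,\varphi\big(\sqrt N(T_N-\psi_N(h))\big)\ge\int\varphi\,d\mathcal N(0,AA^\top).$$

**The family.** If $\Sigma=0$ there is nothing to prove, since $\varphi$ is least at the origin. Otherwise write $\Sigma=AA^\top$, where $A$ has $b$ independent columns. Choose $\eta_N=o(r_N)$ with $\eta_N\sqrt N\to\infty$, and put

$$\vartheta_N(h)=(1-\eta_N)\theta_0+\eta_N\omega+Ah/\sqrt N,\qquad\psi_N(h)=\chi(\vartheta_N(h)).$$

Proposition 7 applies along every bounded sequence of values of $h$, so its conclusions hold uniformly on bounded sets. Let $Q_{N,h}$ be the law of $N$ symbols under $\vartheta_N(h)$. For each $h$ it is defined for all large $N$, which is all that matters.

The point $\psi_N(h)\in\Theta$ describes the same process and lies within $O(\eta_N)=o(r_N)$ of $\theta_0$. Since $\chi$ is smooth and fixes $U\cap\Theta$, we have $\sqrt N(\psi_N(h)-\psi_N(0))\to Ah$. It remains to prove (16).

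**The score.** Write $E_h$ for $E_{N,h}$, and let $s_h=\nabla_h\log Q_{N,h}$. Each column $\Delta$ of $A$ has $J(\Delta)=1$. Proposition 7 therefore gives

$$E_h|s_h|^2\le b+o(1),\tag{17}$$

uniformly for bounded $h$.

For fixed $l$, let $\hat p_l$ be the vector of frequencies of words of length $l$, and define

$$Y_{N,l}=\sqrt N\,A^\dagger C_l\big(\hat p_l-p_l(\vartheta_N(0))\big).$$

Smoothness of $p_l$, the identity $C_lD_l(\theta_0)=I$ and (4) give, uniformly for bounded $h$,

$$E_hY_{N,l}\to h,\qquad\nabla_hE_hY_{N,l}\to I,\qquad\operatorname{Cov}_hY_{N,l}\to A^\dagger\Sigma_l(A^\dagger)^\top.$$

By (5), under $Q_{N,0}$ the vector $Y_{N,l}$ is asymptotically centred normal with this covariance. The covariance tends to $I$ as $l\to\infty$.

Choose $l_N\to\infty$ slowly enough and put $Y_N=Y_{N,l_N}$. Then $Y_N\Rightarrow\mathcal N(0,I)$ under $Q_{N,0}$, and uniformly for bounded $h$,

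$$E_h|Y_N-h|^2\to b,\qquad E_h\big[s_h^\top(Y_N-h)\big]=\operatorname{tr}\nabla_hE_hY_N\to b.$$

Expanding the square and using (17), we obtain

$$E_h|s_h-(Y_N-h)|^2\to0,\tag{18}$$

again uniformly for bounded $h$.

**The likelihood ratio.** Fix $R>0$ and define a function on $O^N$ by

$$g_h=Q_{N,h}\,\exp\big(-h^\top Y_N+\tfrac12|h|^2\big)\,\mathbf 1\{|Y_N|\le R\}.$$

Its gradient in $h$ is $g_h\,(s_h-Y_N+h)$. Integration along the segment from $0$ to $h$, together with (18), gives

$$\sum_{O^N}|g_h-g_0|\le|h|\,e^{R|h|+|h|^2/2}\sup_{0\le t\le1}E_{th}|s_{th}-Y_N+th|\to0.$$

The left side equals

$$E_0\Big[\Big|\frac{Q_{N,h}}{Q_{N,0}}\,e^{-h^\top Y_N+|h|^2/2}-1\Big|\ \mathbf 1\{|Y_N|\le R\}\Big].$$

Since $R$ is arbitrary and $(Y_N)$ is tight under $Q_{N,0}$, this proves (16). ∎

## Appendix G: Proof of Proposition 8

Let $\hat V$ and $\hat W_a$ be the matrices of frequencies of the words $\bar a\bar b$ and $\bar aa\bar b$. Their rows are indexed by $\bar b$ and their columns by $\bar a$, both of the chosen length. With square-root column weights, the learning equation of [11] reads

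$$\hat\tau_a=(C\hat W_a\hat Q)(C\hat V\hat Q)^{-1},\qquad\hat Q=\operatorname{diag}(\hat P(\bar a))^{-1}\hat V^\top C^\top.$$

The rows of $\hat Q$ converge to the forward states after the words $\bar a$.

The estimated probability is a smooth function of $\hat Q$ and the frequencies. At the exact frequencies it does not depend on $\hat Q$. Replacing $\hat Q$ by its limit therefore changes the estimate by $o_P(N^{-1/2})$.

In our chain, a forward state is an affine function of the last symbol. The chain is reversible, so a column of the reverse characterizer is an affine function of the first symbol. Index symbols in the order $-1,0,1$, and put

$$\Phi=\begin{pmatrix}1&1&1\\-1&0&1\end{pmatrix},\qquad\Phi_{\rm ev}=\begin{pmatrix}1&0&0\\0&1&1\end{pmatrix}.$$

After changes of basis, the limit of $\hat Q$ acts as $\Phi^\top$ on the last symbol of $\bar a$. The characterizer acts on the first symbol of $\bar b$ as $\Phi'=\Phi$ in the reverse case, and as $\Phi'=\Phi_{\rm ev}$ in the other case.

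Let $\hat M$ have the frequency of the word $xy$ at position $(y,x)$. The row spaces of $\Phi$ and $\Phi'$ contain the constants. Up to end effects of order $1/N$, we therefore have

$$\hat\tau_x\hat w=\Phi'\hat Me_x,\qquad\sigma\hat\tau_y=e_y^\top\hat M\Phi^\top(\Phi'\hat M\Phi^\top)^{-1}.$$

So the learnt probabilities of pairs are the entries of $\hat M\Phi^\top(\Phi'\hat M\Phi^\top)^{-1}\Phi'\hat M$.

The true matrix is $M=\Phi^\top\operatorname{diag}(1,\beta)\Phi/9$. At $M$, the derivative of the last expression in direction $E$ is

$$E-(I-\Pi)\,E\,\frac{qq^\top}6,\qquad\Pi=\Phi^\top(\Phi'\Phi^\top)^{-1}\Phi',\quad q=(1,-2,1)^\top.$$

Let $f$ be the indicator of the word $(1,-1)$, and put $g(x,y)=q(x)q(y)$. For $\Phi'=\Phi$ we have $I-\Pi=qq^\top/6$. For $\Phi'=\Phi_{\rm ev}$, the row of $I-\Pi$ indexed by $-1$ vanishes, because $\Phi'(I-\Pi)=0$. The delta method gives

$$s_{\rm rev}^2=\Gamma(f-g/36),\qquad s_{\rm ev}^2=\Gamma(f).$$

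Put $p=Ef=(1-\beta)/9$. The autocovariance of $f$ is $-p^2$ at lag 1 and $-p^2\beta(2\beta/3)^{j-2}$ at lag $j\ge2$. Hence $\Gamma(f)\le p$.

Since $E[q(X_{t+1})\mid X_t]=0$, the variables $g(X_t,X_{t+1})$ are martingale differences. Hence $\Gamma(g)=Eg^2=4$. The triangle inequality for the seminorm $\sqrt\Gamma$ now gives $s_{\rm rev}\ge1/18-\sqrt p$.

Finally, Proposition 6, the delta method and (7) give $s_*^2\le\Gamma(f)=s_{\rm ev}^2$. ∎

## References

[1] D. Bauer. Comparing the CCA subspace method to pseudo maximum likelihood methods in the case of no exogenous inputs. *Journal of Time Series Analysis*, 26:631–668, 2005.

[2] J. Berstel and C. Reutenauer. *Rational Series and Their Languages*. Springer, 1988.

[3] P. J. Bickel and Y. Ritov. Inference in hidden Markov models I: Local asymptotic normality in the stationary case. *Bernoulli*, 2(3):199–228, 1996.

[4] P. J. Bickel, Y. Ritov, and T. Rydén. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Annals of Statistics*, 26(4):1614–1635, 1998.

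[5] G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34:305–334, 1987.

[6] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10:1174–1176, 1969.

[7] L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 50:1029–1054, 1982.

[8] M. Hayashi. Information geometry approach to parameter estimation in hidden Markov models. arXiv:1705.06040, 2017.

[9] D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480, 2012.

[10] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398, 2000.

[11] H. Jaeger, M. Zhao, K. Kretzschmar, T. Oberstein, D. Popovici, and A. Kolling. Learning observable operator models via the ES algorithm. In S. Haykin, J. Principe, T. Sejnowski, and J. McWhirter, editors, *New Directions in Statistical Signal Processing: From Systems to Brains*. MIT Press. Cited from the version of June 16, 2005.

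[12] R. Mattila, C. R. Rojas, V. Krishnamurthy, and B. Wahlberg. Asymptotically efficient identification of known-sensor hidden Markov models. arXiv:1702.00155, 2017.

[13] S. V. Nagaev. Some limit theorems for stationary Markov chains. *Theory of Probability and its Applications*, 2:378–406, 1957.

[14] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318, 1978.

[15] P. M. Riechers. Ultimate limit on learning non-Markovian behavior: Fisher information rate and excess information. arXiv:2310.03968, 2023.

[16] T. Rydén. Consistent and asymptotically normal parameter estimates for hidden Markov models. *Annals of Statistics*, 22(4):1884–1895, 1994.

[17] M. Thon and H. Jaeger. Links between multiplicity automata, observable operator models and predictive state representations — a unified learning framework. *Journal of Machine Learning Research*, 16:103–147, 2015.

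[18] D. Tran, M. Kim, and F. Doshi-Velez. Spectral M-estimation with applications to hidden Markov models. In *Proc. AISTATS*, 2016. arXiv:1603.08815.

[19] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[20] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[21] M. Zhao, H. Jaeger, and M. Thon. A bound on modeling error in observable operator models and an associated learning algorithm. *Neural Computation*, 21(9):2687–2712, 2009.

[22] Semiparametric efficiency bounds for moment restriction models with time series observations. arXiv:2612.30007, 2026.
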